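# Meritocratic Fairness via the Classical Shapley Value in Budgeted Combinatorial Bandits with Full-Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner that selects at most $K$ of $M$ arms never sees the large coalitions on which the Shapley value depends. Sharma, Jain, and Dhamal therefore measure merit by a truncation, the $K$-Shapley value. We determine when the classical Shapley value can serve as the merit after all. Suppose the valuation has diminishing returns up to order $s$, where $s=2$ means monotone submodular and $s=\infty$ means coverage, a class that includes influence spread. For $2\le K\le M/2$ and $T\ge M^{12}$, the minimax fairness regret is, up to constant factors,
$$KT\exp\Big(-\Theta\big(\tfrac KM\min\{s,\,K,\,\ln T\}\big)\Big).$$
Thus Shapley fairness is attainable exactly when $K\gg\max\{M/s,\ \sqrt M,\ M/\ln T\}$. For coverage valuations we also find the exact exponent. If $K/M\to\alpha>0$ and $T$ is superpolynomial but subexponential in $M$, the minimax regret is $T^{\beta+o(1)}$ with
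$$\beta=\max\Big\{\tfrac23,\ 1-\tfrac1\pi\arcsin\tfrac{\alpha}{2-\alpha}\Big\}.$$
One polynomial-time algorithm attains both rates.

## 1 Introduction

Platforms often deploy small teams drawn from a large pool and observe only how each team performs. A campaign on a social network, for example, pays a few seed users and records the total spread. Meritocratic fairness [2] asks that each member of the pool be selected in proportion to its merit, and the standard measure of merit in a joint outcome is the Shapley value [3].

Sharma, Jain, and Dhamal [1] formulate this problem as a budgeted combinatorial bandit with full-bandit feedback (BCMAB-FBF). Since the budget rules out most of the coalitions in the Shapley formula, they introduce the $K$-Shapley value and prove $\tilde O(T^{2/3})$ fairness regret against it.

The two merits can be far apart. With $M=534$ and $K=10$, the sizes in their influence experiment, there is a coverage valuation on which the two fair policies disagree on 74% of all exposure (Theorem 1). This leaves the original question open: can a learner with a budget be fair with respect to the Shapley value itself?

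We answer it by treating the Shapley value as an extrapolation of the $1$-, $2$-, …, $K$-Shapley values. Three things limit the extrapolation: the order $s$ of diminishing returns, the number $K$ of observable sizes, and the precision $\ln T$. They enter the minimax regret through their minimum. Our contributions are:

- We characterize the minimax fairness regret against the Shapley value for every order $s\ge2$, up to absolute constants in the exponent (Theorem 2).
- For coverage valuations, which include both experimental settings of [1], we obtain the exact regret exponent. We also determine, up to a polynomial factor, the unfairness that survives unlimited data (Theorem 3).
- We propose ExSVFair, which attains these rates. It extrapolates across budgets and hides its exploratory queries inside nearly fair rounds (Theorem 5).
- We show that the $K$-Shapley value is a nearly optimal proxy if only submodularity is known. For coverage valuations, a signed combination of $k$-Shapley values has relative error exponentially small in $K^2/M$ (Theorem 1).

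## 2 Related Work

**Fairness in bandits.** Merit-proportional exposure is due to Wang et al. [2]. We use the feedback model and the query-normalized regret of [1] and change only the benchmark. Their bounds concern the $K$-Shapley benchmark and are consistent with ours.

**Shapley values from partial information.** Balkanski et al. [4] study Shapley values from random coalition samples. The paper [5] gives exact ranges for the Shapley value of a coverage game from solo, removal, and half-team gains. Uribarri and Matakos [6] treat games of bounded interaction order. The rules in [5], [6] use coalitions that a budget forbids. The hierarchy of valuations that we use is studied in [7]. Each of its levels passes from local threshold functions to influence spread [8].

**Approximate inclusion–exclusion.** Linial and Nisan [9] discovered the $\sqrt M$ threshold for estimating the size of a union from small intersections; see also [10]. The error $e^{-\Theta(K^2/M)}$ in the underlying polynomial problem is known [11], as are degree–weight trade-offs [12] and their use in sampling [13]. For coverage valuations with exact values, our extrapolation problem reduces to this one, so we do not claim its order as new.

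**Analytic extrapolation.** Bounding a power series at the origin by its values on a short interval is a method of Borwein, Erdélyi, and Kós [14]. Polyanskiy, Suresh, and Wu [15] combine such bounds with a linear program whose primal gives an estimator and whose dual gives a two-point lower bound. We follow that scheme. Brown and Grabovsky [16] obtain an arcsine exponent for completely monotone functions on a half-line. Our problem requires finite sequences, finite orders $s$, bounds that are uniform as $K/M\to0$, and an account of the fairness cost of collecting the data.

## 3 Preliminaries and Problem Statement

An unknown valuation $V:2^{[M]}\to[0,1]$ satisfies $V(\emptyset)=0$. In round $t$ the learner selects a set $S_t$ of size $r_t\in[K]$. It observes an independent $[0,1]$-valued sample $\hat V_t$ from a fixed distribution with mean $V(S_t)$. We write $\mathcal S_{M,r}=\{p\in[0,1]^M:\sum_ip_i=r\}$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

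### 3.1 Extrapolated Shapley Value

For disjoint $A,S$, let $\Delta_AV(S)=\sum_{B\subseteq A}(-1)^{|A\setminus B|}V(S\cup B)$.

**Definition 1 (Alternating Differences [7]).** $V$ is *AD-$s$* if $(-1)^{|A|+1}\Delta_AV(S)\ge0$ whenever $1\le|A|\le s$.

AD-1 means monotone, and AD-2 means monotone submodular. The AD-$\infty$ valuations are the coverage functions, that is, the nonnegative combinations of the functions $\mathbf 1\{S\cap E\ne\emptyset\}$. They include $1-\prod_{i\in S}(1-\mu_i)$ and the spread of an independent cascade [17].

Let $m_{i,r}$ be the mean of $V(S\cup\{i\})-V(S)$ over the $r$-sets $S\not\ni i$. The $k$-Shapley value of [1] is $\phi_i^k=\frac1k\sum_{r<k}m_{i,r}$, and the Shapley value is $\phi_i=\phi_i^M$. Put
$$x_{i,k}=\tfrac kM\,\phi_i^k,\qquad x_{i,0}=0 .$$
The budget gives access to $x_{i,1},\dots,x_{i,K}$, and we want $x_{i,M}=\phi_i$.

**Definition 2 (Extrapolation Modulus).** Let $\mathcal P^s_N$ be the cone of sequences $(u_0,\dots,u_N)$ with $u_0=0$ whose forward differences satisfy $(-1)^{j+1}\Delta^ju\ge0$ for $1\le j\le s$. For $K\le N$ and $\gamma\in\mathbb R^K$, define
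$$\operatorname{bias}(\gamma)=\sup_{u\in\mathcal P^s_N,\ u_N=1}\Big|1-\sum_{k=1}^K\gamma_ku_k\Big|,\qquad \mathcal E^s_{N,K}(\delta)=\min_\gamma\big\{\operatorname{bias}(\gamma)+\delta\|\gamma\|_1\big\}.\tag{1}$$

The modulus is at most $1$, concave and nondecreasing in $\delta$, and nonincreasing in $K$ and $s$. By Lemma 1, problem (1) is a linear program with $O(N)$ variables and constraints. The same lemma shows that $(x_{i,k})_k\in\mathcal P_M^s$ when $V$ is AD-$s$. Hence the *extrapolated Shapley value* $\sum_k\gamma_kx_{i,k}$ is within $\operatorname{bias}(\gamma)\phi_i$ of $\phi_i$.

Let $\pi^*=K\phi/V([M])$ and $\pi^K=K\phi^K/\sum_i\phi_i^K$ be the two merit-proportional policies. Their $\ell_1$ distance is at most $2K$.

**Theorem 1 (Exact Values).** *Let $\alpha=K/M<1$.*

*(a) For monotone submodular $V$, we have $\|\pi^K-\pi^*\|_1\le2K(1-\sqrt\alpha)^2/(1-\alpha)$. Any rule that outputs a vector of mass $K$ from the values of coalitions of size at most $K$ has expected error at least $2K[(1-\sqrt\alpha)^2-1/M]$ on some such $V$.*

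*(b) Some coverage valuation has $\|\pi^K-\pi^*\|_1=2K(1-\sqrt\alpha)^2$.*

*(c) There is $\gamma\in\mathbb R^K$ such that, for every coverage valuation and every arm $i$,*
$$\Big|\sum_k\gamma_kx_{i,k}-\phi_i\Big|\le2e^{-(K+1)^2/(2M+1)}\,\phi_i .$$

The proof is in Appendix F.

### 3.2 Meritocratic Fairness

**Definition 3 (Fairness Regret, after [1]).** Let $\mathcal H_{t-1}$ be the history before round $t$, and let $p_t(i)=\frac K{r_t}\Pr(i\in S_t\mid\mathcal H_{t-1},r_t)$. Then
$$\mathrm{FR}_T=\mathbb E\sum_{t=1}^T\|p_t-\pi^*\|_1 .$$

The minimax regret $\mathcal R_s$ is the infimum of the worst-case $\mathrm{FR}_T$ over learners that know $M,K,T,s$. The worst case ranges over all reward distributions and all AD-$s$ valuations with $V([M])\ge\frac12$ and $\pi^*\in\mathcal S_{M,K}$. The last condition says that a fair policy exists, as [1] also assumes.

**Theorem 2 (Minimax Regret).** *Let $2\le K\le M/2$, $2\le s\le\infty$, and $T\ge M^{12}$. With $\lambda=\frac KM\min\{s,K,\ln T\}$,*
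$$c\,e^{-C\lambda}\ \le\ \frac{\mathcal R_s}{KT}\ \le\ C\,e^{-c\lambda}.$$

In particular, the fraction of misallocated exposure can tend to zero if and only if $\lambda\to\infty$. For coverage valuations, the required budget is $K\gg\sqrt M$ with unlimited time and $K\gg M/\ln M$ with a polynomial horizon.

For the sharp form, define
$$\omega(\alpha)=\frac2\pi\arcsin\frac{\alpha}{2-\alpha},\qquad A_{N,k}=\frac{N!^2}{(N-k)!\,(N+k)!}.$$
Note that $\alpha/\pi\le\omega(\alpha)\le\alpha$.

**Theorem 3 (Sharp Rates for Coverage).** *Let $2\le K\le M-2$.*

*(a) Along any sequence with $\ln M=o(\ln T)$, $\ln T=o(K)$, and $\frac KM\ln T\to\infty$,*
$$\frac{\mathcal R_\infty}{KT}=T^{-(1+o(1))\min\{\omega(K/M)/2,\ 1/3\}} .$$

*(b) For fixed $M$ and $K$,*
$$\frac{\sqrt{A_{M,K}}}{6M^{5/2}}\le\liminf_{T\to\infty}\frac{\mathcal R_\infty}{KT}\le\limsup_{T\to\infty}\frac{\mathcal R_\infty}{KT}\le C\sqrt{A_{M,K}} .$$

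In regime (a), the regret exponent is about $0.892$ at $K=M/2$ and exactly $5/6$ at $K=2M/3$. It reaches $2/3$ at $K/M=4\sqrt3-6\approx0.928$ and stays there.

*Proof sketch.* Theorems 4 and 5 below bound the regret on both sides in terms of the modulus. Appendices B and C estimate the modulus, and Appendix F combines these results.

### 3.3 Lower Bound on Fairness Regret

**Theorem 4 (Lower Bound).**

*(a) If $1\le m\le M/2$ and $K\le M-m$, then $\mathcal R_s\ge\frac{m}{6M}\,KT\,\mathcal E^s_{M-m,K}\big(\frac1{2\sqrt T}\big)$.*

*(b) If $2\le K\le M-2$ and $T\ge M^3$, then $\mathcal R_\infty\ge T^{2/3}/8$.*

*Proof sketch.* The dual of (1) supplies two sequences that nearly agree up to index $K$ and separate afterwards. We place them on two large overlapping groups of arms and obtain a second instance by swapping the groups. Part (b) hides the redundancy of one nearly null arm. Appendix D gives the details.

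The two instances in (a) are relabelings of each other. The bound therefore holds even if the learner is told $V([M])$.

## 4 Proposed Approach

Extrapolation needs values of uniformly random sets, which a fair policy may rarely play. Our algorithm plays such a set, called a *probe*, with small probability. It compensates by lowering the marginals of the probed arms in the rest of the same round's distribution.

An arm can absorb probes only in proportion to its merit. We therefore arrange the arms in nested levels by singleton value and extrapolate the increment from each level to the next separately.

### 4.1 ExSVFair: Extrapolated Shapley Value Fair Algorithm

Let $\xi=M^5\ln T/T$, $J=\lceil\frac13\log_2(1/\xi)\rceil$, and $\rho_\ell=2^{-\ell}/(2M^2)$. For a set $R$ with $0<|R|<M$, let
$$\beta_{i,k}(R)=\frac{\mathbf 1\{i\in R,\ |R|\le k\}}{|R|}-\frac{\mathbf 1\{i\notin R,\ |R|<k\}}{M-|R|}.$$

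**Algorithm 1: ExSVFair** (stopped after $T$ rounds)

1. Play each singleton $n_0=\lceil2M^24^J\ln(2MT)\rceil$ times, obtaining means $\hat v_i$. Set $G_0=\emptyset$ and $G_\ell=\{i:\hat v_i\ge2^{-\ell}/M\}$ for $\ell\in[J]$.
2. For $n=0,1,2,\dots$, play one round as follows.
   - **(a) Extrapolate.** If $n=0$, set $\hat\phi=0$. Otherwise let $\hat x^\ell$ be the mean of the $n$ earlier records $Z^\ell$, with $\hat x^0=0$. Let $\gamma^{\ell}$ attain $\mathcal E^{s-1}_{M,K-1}(\delta_{\ell,n})$, where $\delta_{\ell,n}=\frac12\sqrt{JM^58^\ell/n}$. Set
   $$\hat\phi_i=\sum_{\ell=1}^J\sum_{k=1}^{K-1}\gamma^\ell_k\,(\hat x^\ell_{i,k}-\hat x^{\ell-1}_{i,k}).$$
   - **(b) Normalize.** Set $\hat\pi=K\hat\phi_+/\|\hat\phi_+\|_1$, or $\hat\pi\equiv K/M$ if $\hat\phi_+=0$.
   - **(c) Draw a probe.** Draw $\ell\in[J]$, $j\in[K-1]$, and a $j$-set $R\subseteq[M]$, each uniformly. Let $Q=R\cap G_\ell$. Set $(r,\rho)=(|Q|,\rho_\ell)$ if $Q\neq\emptyset$, and $(r,\rho)=(K,0)$ otherwise.
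   - **(d) Compensate.** Choose $y\in\mathcal S_{M,r}$ minimizing $\|\rho\mathbf 1_Q+(1-\rho)y-\frac rK\hat\pi\|_1$.
   - **(e) Play.** With probability $\rho$, play $Q$ and record $Z^\ell_{i,k}=J(K-1)\beta_{i,k}(R)\hat V_t/\rho$. Otherwise play a random $r$-set with marginals $y$. All records not set in this way are zero for this round.

Systematic sampling [18] produces a set with given marginals. Each round therefore takes time polynomial in $M$ and $\ln T$.

**Theorem 5 (ExSVFair Fairness Regret).** *Let $K,s\ge2$ and $0<\xi<1$. For every nonzero AD-$s$ valuation with $\pi^*\in\mathcal S_{M,K}$,*
$$\mathrm{FR}_T\le\frac{CKT}{V([M])}\Big[\xi^{1/3}+\sum_{\ell\ge1}2^{-\ell}\,\mathcal E^{s-1}_{M,K-1}\big(\sqrt{8^\ell\xi}\big)\Big].$$

*Proof sketch.* The true fair marginals are attainable in step (d), so probing at most doubles the error of $\hat\pi$. The increment at level $\ell$ is a difference of two AD-$(s-1)$ valuations of total value $O(2^{-\ell})$. Its extrapolation error is therefore $O(2^{-\ell})$ times the modulus. The full proof is in Appendix E.

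No lower bound on individual merits is needed.

## 5 Conclusion

Fairness with respect to the Shapley value is achievable under a budget, at a rate governed by $\frac KM\min\{s,K,\ln T\}$. When this quantity is bounded, every learner misallocates a constant fraction of exposure on some instance. In that range a surrogate merit, such as that of [1], is unavoidable.

Two questions remain. We have not found the exact constant in the exponent when $s$ is the binding limit or when $\ln T\asymp K$. Also, our lower bounds range over all coverage valuations, and parametric subclasses may be easier.

## References

[1] S. Sharma, S. Jain, and S. Dhamal, "Meritocratic fairness via $K$-Shapley values in budgeted combinatorial bandits with full-bandit feedback," arXiv:2605.00762, 2026.

[2] L. Wang, Y. Bai, W. Sun, and T. Joachims, "Fairness of exposure in stochastic bandits," *ICML*, 2021.

[3] L. S. Shapley, "A value for $n$-person games," *Contributions to the Theory of Games II*, 1953.

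[4] E. Balkanski, U. Syed, and S. Vassilvitskii, "Statistical cost sharing," *NeurIPS*, 2017.

[5] "Bounding Shapley shares in redundant teams by solo, removal and half-team trials," arXiv:2604.14386, 2026.

[6] G. Uribarri and A. Matakos, "The price of exact Shapley values," arXiv:2612.00325, 2026.

[7] W. Chen, Q. Li, X. Shan, X. Sun, and J. Zhang, "Higher order monotonicity and submodularity of influence in social networks: from local to global," arXiv:1803.00666, 2018.

[8] W. Chen, "The local-to-global AD-$k$ conjecture is resolved," arXiv:2609.16663, 2026.

[9] N. Linial and N. Nisan, "Approximate inclusion-exclusion," *Combinatorica*, vol. 10, 1990.

[10] J. Kahn, N. Linial, and A. Samorodnitsky, "Inclusion-exclusion: exact and approximate," *Combinatorica*, vol. 16, 1996.

[11] H. Buhrman, R. Cleve, R. de Wolf, and C. Zalka, "Bounds for small-error and zero-error quantum algorithms," *FOCS*, 1999.

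[12] X. Huang and E. Viola, "Approximate degree, weight, and indistinguishability," *ACM Trans. Comput. Theory*, 2022.

[13] "A negative answer to Linial and Nisan's adaptive approximate inclusion-exclusion question and a sharp threshold for model pool selection," arXiv:2612.23797, 2026.

[14] P. Borwein, T. Erdélyi, and G. Kós, "Littlewood-type problems on $[0,1]$," *Proc. London Math. Soc.*, vol. 79, 1999.

[15] Y. Polyanskiy, A. T. Suresh, and Y. Wu, "Sample complexity of population recovery," *COLT*, 2017.

[16] H. J. Brown and Y. Grabovsky, "On feasibility of extrapolation of completely monotone functions," arXiv:2401.15178, 2024.

[17] D. Kempe, J. Kleinberg, and É. Tardos, "Maximizing the spread of influence through a social network," *KDD*, 2003.

[18] W. G. Madow, "On the theory of systematic sampling, II," *Ann. Math. Statist.*, vol. 20, 1949.

[19] G. Szegő, *Orthogonal Polynomials*, AMS, §2.8.

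[20] R. Špalek, "A dual polynomial for OR," arXiv:0803.4516, 2008.

[21] C. de Boor, "Divided differences," *Surveys in Approximation Theory*, vol. 1, 2005.

# Appendix

## A. Structure of the Modulus

Use the convention $\binom ab=0$ for $a<b$, and let $\tau_{j,d}(k)=\binom{j-k}d/\binom jd$. The *rays* are the functions $\tau_{N,d}$ with $1\le d\le\min\{s-1,N\}$ and the functions $\tau_{j,s-1}$ with $s-1\le j<N$. Each ray has $\tau(0)=1$ and $\tau(N)=0$.

**Lemma 1.**

*(a) If $V$ is AD-$s$, then $(x_{i,k})_k\in\mathcal P^s_M$ for every $i$.*

*(b) If $u\in\mathcal P_N^s$ and $|D|=N$, then $S\mapsto u_{|S\cap D|}$ is AD-$s$ and has Shapley vector $(u_N/N)\mathbf 1_D$.*

*(c) $\mathcal P_N^s$ is the cone generated by the sequences $1-\tau$, where $\tau$ is a ray.*

*Proof.* (a) The quantity $M\Delta^jx_{i,k}$ is the mean of $\Delta_AV(S)$ over disjoint $A,S$ with $i\in A$, $|A|=j$, and $|S|=k$.

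(b) The difference along $A$ equals $\Delta^{|A|}u_{|S\cap D|}$ if $A\subseteq D$, and $0$ otherwise. Symmetry, efficiency, and the null player property give the Shapley vector.

(c) We may take $s\le N+1$. Put $t_k=u_N-u_k$ and $\nabla=-\Delta$, so that $\nabla^dt\ge0$ for $d\le s$. Then
$$t_k=\sum_{d=1}^{s-1}\binom{N-k}d\nabla^dt_{N-d}+\sum_{j=s-1}^{N-1}\binom{j-k}{s-1}\nabla^st_{j-s+1}.$$
This telescopes for $s=1$. The induction step substitutes $\nabla^st_h=\nabla^st_{N-s}+\sum_{i=h}^{N-s-1}\nabla^{s+1}t_i$. Thus $t$ is a nonnegative combination of rays, and $u=t_0-t$.

Conversely, Pascal's rule gives $\binom jd\nabla^e\tau_{j,d}(k)=\binom{j-k-e}{d-e}$ for $e\le d$, and $\binom jd\nabla^{d+1}\tau_{j,d}(k)=\mathbf 1\{k=j-d\}$. For $j=N$ the last expression vanishes on its range $k\le N-d-1$, so all higher differences vanish too. ∎

By (c), the bias is a maximum over at most $N$ rays. Linear programming duality gives
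$$\mathcal E^s_{N,K}(\delta)=\max\big\{u_N-u'_N:\ u,u'\in\mathcal P^s_N,\ u_N+u_N'\le1,\ |u_k-u'_k|\le\delta\ \ \forall k\le K\big\}.\tag{2}$$

For $s=\infty$ the rays are $\tau_{N,d}(k)=q_k(d):=\binom{N-d}k/\binom Nk$. This is the probability that a random $k$-set misses a fixed $d$-set. Hence
$$\mathcal E^\infty_{N,K}(\delta)=\max\Big\{\sum_{d=1}^Na_d:\ \|a\|_1\le1,\ \Big|\sum_da_d(1-q_k(d))\Big|\le\delta\ \ \forall k\le K\Big\}.\tag{3}$$

Now let $\delta=0$ and $K<N$. Put $f_0=\sum_da_d$ and $f_d=-a_d$. Since $q_k$ is a polynomial of degree $k$ in $d$,
$$\mathcal E^\infty_{N,K}(0)=\max_f\ |f_0|\Big/\sum_{d\ge1}|f_d|,\tag{4}$$
where $f\neq0$ is orthogonal on $\{0,\dots,N\}$ to all polynomials of degree at most $K$. Equivalently, $(1-z)^{K+1}$ divides $\sum_df_dz^d$.

**Lemma 2.** *For $K<N$, $\ \sqrt{A_{N,K+1}/N}\le\mathcal E^\infty_{N,K}(0)\le2\sqrt{A_{N,K+1}}$.*

*Proof.* The orthonormal polynomials $P_k$ for counting measure on $\{0,\dots,N\}$ satisfy [19]
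$$P_k(0)^2=\frac{(2k+1)\,N!^2}{(N-k)!\,(N+k+1)!}=A_{N,k}-A_{N,k+1}.$$
Over the vectors in (4), the maximum of $f_0^2/\|f\|_2^2$ is therefore $1-\sum_{k\le K}P_k(0)^2=A_{N,K+1}$. Since $\sum_{d\ge0} f_d=0$, we also have $\frac12\|f\|_2\le\sum_{d\ge1}|f_d|\le\sqrt N\|f\|_2$. ∎

## B. Upper Bounds on the Modulus

**Lemma 3.** *For $s\ge1$ and $0\le\delta\le1$, $\ \mathcal E^s_{N,K}(\delta)\le C\exp\big(-c\frac KN\min\{s,K,\ln\frac1\delta\}\big)$.*

*Proof.* The claim is trivial for $N<20$. Otherwise, replacing $K$ by $\min\{K,\lfloor N/20\rfloor\}$ changes only constants, so assume $K\le N/20$. Let $n=\lfloor\min\{s-1,K,\ln\frac1\delta\}/100\rfloor$. If $n=0$, the bound $\mathcal E\le1$ suffices. For $n\ge1$, set
$$g=\Big\lfloor\frac K{100n}\Big\rfloor,\quad X=gn,\quad Y=X(n+1),\quad k_0=K-X,\quad N'=N-k_0 .$$
Then $K/200\le X\le K/100$ and $k_0\ge99X\ge 99n$.

**The weights.** Let $B(v)=\prod_{l=1}^n\frac{v-gl}{v+gl}$, so that $0<B(N')\le e^{-Y/N}$. Define
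$$\gamma_{k_0+gl}=\operatorname*{Res}_{v=gl}\frac{B(N')}{B(v)(N'-v)}=\pm\frac{gl\,B(N')}{N'-gl}\binom{n+l}l\binom nl,\qquad l\in[n],$$
and set the other weights to zero. Then $\|\gamma\|_1\le\sum_l2^{n+l}\binom nl\le6^n$.

The displayed function has residue $-1$ at $N'$ and behaves like $-B(N')/v$ at infinity. Hence $\sum_k\gamma_k=1-B(N')$, and
$$\operatorname{bias}(\gamma)\le e^{-Y/N}+\max_\tau\Big|\sum_k\gamma_k\tau(k)\Big|.$$
Fix a ray $\tau=\tau_{j,d}$ and let $\sigma=\sum_{i=0}^{d-1}1/(j-i)$. For integers $k\ge0$ we have $0\le\tau(k)\le e^{-k\sigma}$.

**Rays that decay quickly.** If $\sigma k_0\ge3n$, then $|\sum_k\gamma_k\tau(k)|\le6^ne^{-3n}\le e^{-n}\le e^{-Y/N}$.

**The other rays.** Now $d/j\le\sigma<3n/k_0\le1/33$. Either $j=N$, or $d=s-1\ge100n$ and so $j>100k_0/3$. In both cases $j\ge20K$. Thus $y_i:=j-i-k_0\ge0.9j$ for $0\le i<d$. On the support of $\gamma$, the ray agrees with the polynomial
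$$\tau(k_0+v)=\tau(k_0)\prod_{i=0}^{d-1}(1-v/y_i).$$

Let $\sigma'=\sum_i1/y_i$, which lies in $[\sigma,\sigma/0.9]$, and let $R=\sqrt{Y/\sigma'}$. Then $R^2\ge0.3Xk_0\ge4X^2$. If $j<N$, we also have $R^2\le Yj/d\le XN/50$, so $R\le N'/2$. If $j=N$, then $y_0=N'$ and the polynomial vanishes at $v=N'$. In both cases the residue theorem gives
$$\sum_k\gamma_k\tau(k)=\frac{B(N')}{2\pi\mathrm i}\oint_{|v|=R}\frac{\tau(k_0+v)}{B(v)(N'-v)}\,dv .$$

Three estimates hold on this circle:

- $|1-v/y_i|\le\exp(-\operatorname{Re}v/y_i+R^2/(2y_i^2))$ for each $i$.
- $R\,|1-v/y_0|/|N'-v|$ is at most three times the preceding bound for $i=0$. For $j<N$, use $R\le N'/2$. For $j=N$, the quantity equals $z=R/y_0$, and $ze^{z-z^2/2}\le3$ for all $z\ge0$.
- $\ln|1/B(v)|\le Y\operatorname{Re}(1/v)+\sum_l(gl/R)^3\le\sigma'\operatorname{Re}v+X\sigma'/4$. This uses $|\ln\frac{1+w}{1-w}-2w|\le|w|^3$ for $|w|\le\frac12$.

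The terms in $\operatorname{Re}v$ cancel, and $\sum_iR^2/(2y_i^2)\le Y/(1.8j)$. Hence
$$\Big|\sum_k\gamma_k\tau(k)\Big|\le3\exp\Big(-\frac YN-k_0\sigma+\frac{X\sigma'}4+\frac Y{1.8j}\Big).$$
For $j=N$, the exponent is at most $-4Y/(9N)$. For $j<N$, we have $Y/j\le Xd/(50j)\le X\sigma/50$, so the exponent is at most $-Y/N$.

Since $Y\ge Kn/200$, we conclude that $\operatorname{bias}(\gamma)\le4e^{-Kn/(450N)}$. Finally, $\delta\|\gamma\|_1\le e^{-100n}6^n\le e^{-n}$. ∎

**Lemma 4.** *For $0<\eta<1$ and $\delta\ge0$, $\ \mathcal E^\infty_{N,K}(\delta)\le2\big(\delta+e^{-\eta^2K/2}\big)^{\omega((1-\eta)K/N)}$.*

*Proof.* Let $a$ be optimal in (3). Put $y_k=\sum_da_d(1-q_k(d))$ and $h(z)=\sum_da_d(1-z^d)$. Then $|y_k|\le1$ for all $k$, and $|h|\le2$ on the closed unit disk. Moreover, $h(1-p)=\mathbb E\,y_X$ for $X\sim\mathrm{Bin}(N,p)$.

Let $\alpha'=(1-\eta)K/N$. The Chernoff bound gives $|h|\le\epsilon:=\delta+e^{-\eta^2K/2}$ on $[1-\alpha',1]$.

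Let $b=\alpha'/(2-\alpha')$. The map $\zeta\mapsto\frac{\cos\zeta-b}{\cos\zeta+b}$ sends the strip $0\le\operatorname{Re}\zeta\le\pi/2$ into the closed disk. It sends the line $\operatorname{Re}\zeta=0$ into $[1-\alpha',1]$ and the point $\arccos b$ to $0$. Hadamard's three-lines theorem gives
$$\sum_da_d=h(0)\le2\epsilon^{1-\frac2\pi\arccos b}=2\epsilon^{\omega(\alpha')}.\qquad∎$$

## C. Lower Bounds on the Modulus

The first two constructions use quadratically spaced nodes, as in Špalek's dual polynomial [20]. For $l\in I_n=\{\frac12\}\cup\{1,\dots,n\}$, let
$$a_l=\prod_{m\in I_n\setminus\{l\}}\frac{m^2}{m^2-l^2}.$$
These are the Lagrange weights at $0$ for the nodes $l^2$. Wallis's product gives $0<a_{1/2}\le\pi/2$. For integer $l$,
$$|a_l|=\frac2{4l^2-1}\cdot\frac{n!^2}{(n-l)!\,(n+l)!}\le\frac2{4l^2-1}.$$
Therefore
$$\sum_{l\in I_n}|a_l|\le3.\tag{5}$$

**Lemma 5 (Limit Set by the Budget).** *For $K<N$, $\ \mathcal E^\infty_{N,K}(0)\ge4^{-1-8(K+1)^2/N}$.*

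*Proof.* Let $n=\min\{K,\lfloor N/(8K+8)\rfloor\}$ and $P(z)=1-\sum_{l\in I_n}a_lz^{4l^2}$. Lagrange interpolation is exact up to degree $n$, so $(1-z)^{n+1}$ divides $P$.

Let $r=\lceil\frac{K+1}{n+1}\rceil$. Then $r\le\frac{2(K+1)}{n+1}$ and $r\le1+8(K+1)^2/N$. The degree of $P^r$ is $K+1\le N$ if $n=0$, and $4n^2r\le N$ otherwise. Its constant term is $1$, and by (5) its coefficients have $\ell_1$ norm at most $4^r$. Apply (4). ∎

**Lemma 6 (Limit Set by the Order).** *For $K\le2N/3$ and $2\le s<\infty$, $\ \mathcal E^s_{N,K}(0)\ge c\,e^{-CsK/N}$.*

*Proof.* Let $n=s-1$ and $\alpha=K/N$. For $n+1$ distinct real nodes $j_l\ge K$, put
$$b_l=\prod_{m\ne l}\frac{j_l}{j_l-j_m},\qquad h(k)=\sum_lb_l\,(1-k/j_l)_+^n .$$
Then $h(k)$ is the divided difference of $x\mapsto(x-k)_+^n$ at these nodes.

The Hermite–Genocchi formula [21] expresses an $n$th divided difference of $F$ as the mean of $F^{(n)}/n!$ at a uniformly random convex combination of the nodes. With independent standard exponential variables $E_l$, it gives
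$$h(k)=\Pr\Big[\sum_lE_lj_l>k\sum_lE_l\Big].$$
In particular, $h(k)=1$ for $0\le k\le K$, and $\sum_lb_l=h(0)=1$.

Each sequence $1-(1-k/j_l)_+^n$ belongs to $\mathcal P_N^s$. Indeed, the derivatives of $(1-x/j_l)_+^n$ alternate in sign up to order $n+1$, the last as a measure. Split $1-h$ according to the signs of the $b_l$ and apply (2). This gives
$$\mathcal E^s_{N,K}(0)\ge\frac{\Pr(\Omega)}{\sum_l|b_l|},\qquad\Omega=\Big\{\sum_lE_lj_l\le N\sum_lE_l\Big\}.$$

**Case 1: $\alpha>1/800$ or $n<25$.** Take equally spaced nodes from $2N/3$ to $N$. Then $\Pr(\Omega)=1$ and $\sum_l|b_l|\le(6n)^n/n!\le(6e)^n$, which suffices.

**Case 2: $\alpha\le1/800$ and $n\ge25$.** Take $j_l=Kn^2/l^2$ for $l\in I_n$. Then $b_l=a_l$, so (5) applies. Let $r=1+100\alpha n\le n/4$.

Let $\Pr'$ be the law under which the $E_l$ are independent exponentials with means $\mu_l=l^2/(l^2+r^2)$. Comparing densities gives $\Pr(\Omega)\ge\Pr'(\Omega)\prod_l\mu_l$, and
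$$\prod_l\mu_l^{-1}\le(1+4r^2)\frac{\sinh\pi r}{\pi r}\le e^{6r}.$$

Under $\Pr'$, the variable $\sum_lE_lj_l/N$ has mean at most $\alpha n^2(r^{-2}+\frac{\pi}{2r})\le0.03n$. By Markov's inequality it exceeds $0.1n$ with probability at most $0.3$.

The variable $\sum_lE_l$ has mean at least $n-\pi r/2\ge0.6n$ and variance at most $n+1$. By Chebyshev's inequality it is below $0.1n$ with probability at most $0.2$.

Thus $\Pr'(\Omega)\ge\frac12$, and the modulus is at least $e^{-6r}/6$. ∎

**Lemma 7 (Limit Set by the Noise).** *Let $\alpha=K/N\le24/25$, $0<\eta\le1/25$, and $\ln N\le L\le\eta^6K/25600$. Then*
$$\mathcal E^\infty_{N,K}\big(2Ne^{-(1-\eta)L}\big)\ge\frac{e^{-\omega((1+\eta)\alpha)L}}{32(1+\alpha L)} .$$

*Proof.* The hypotheses force $N\ge25^6$, and so $L\ge10$. Let
$$\alpha'=(1+\eta)\alpha<1,\qquad b=\frac{\alpha'}{2-\alpha'},\qquad \varrho=1-\eta\alpha,\qquad \nu=\frac{2L}\pi .$$

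**The function.** The cosine maps the strip $|\operatorname{Re}\zeta|<\pi/2$ onto the right half-plane and identifies only $\zeta$ with $-\zeta$. Hence $F(\cos\zeta)=e^{-L}\cosh(\nu\zeta)$ defines an analytic function $F$ on that half-plane. It satisfies
$$|F(\cos\zeta)|\le e^{-L+\nu|\operatorname{Re}\zeta|}\le1.$$
In the strip, $|\sin\zeta|\ge\frac2\pi|\zeta|$ and $|\sinh\nu\zeta|\le e^L|\zeta|$, so $|F'|\le L$. Define
$$w(y)=b\,\frac{1+y}{1-y},\qquad f(z)=(1-z)^2F(w(\varrho z))=\sum_{d\ge0}f_dz^d .$$
The coefficients are real, $f(1)=0$, and $f_0=F(b)\ge\frac12e^{-\omega(\alpha')L}$.

**Its coefficients.** On $|z|=1$ we have $|1-\varrho z|^2\ge\varrho|1-z|^2$, so $|f'|\le4+2bL$. Parseval's identity and the Cauchy–Schwarz inequality give
$$\sum_d|f_d|\le1+\tfrac\pi{\sqrt6}(4+2bL)\le H:=8(1+\alpha L).$$
Cauchy's estimates for $F\circ w$ give $|f_d|\le4\varrho^{d-2}$. Hence
$$\sum_{d>N/2}|f_d|\,(1+\eta\alpha/2)^d\le\frac9{\eta\alpha}e^{-\eta K/4}\le9Ne^{-\eta K/4}\le e^{-2L}.\tag{6}$$

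**Smallness near the interval.** We claim that
$$|f(z)|\le e^{-(1-\eta)L}\quad\text{if }|z-z_0|\le\eta^3\alpha/8\text{ for some }z_0\in[1-\alpha,1].\tag{7}$$
Let $y=\varrho z$ and $y_0=\varrho z_0\in[1-\alpha',1-\eta\alpha]$. Then $w(y_0)\ge1$, and
$$\Big|\frac{w(y)}{w(y_0)}-1\Big|=\frac{2|y-y_0|}{(1+y_0)|1-y|}\le\frac{\eta^2}2 .$$
Write $w=w(y)=\cos\zeta$ and $x=|\operatorname{Re}\zeta|$. Then
$$\cos x=\frac{2\operatorname{Re}w}{|w+1|+|w-1|}\ge\frac{1-\eta^2/2}{1+\eta^2/2}.$$
Thus $\tan^2(x/2)\le\eta^2/2$, which gives $\nu x\le\eta L$. Since $|1-z|\le1$, claim (7) follows.

**Sets of fixed size.** Fix $1\le k\le K$. Let $p=k/N$ and $\chi=1-p+pe^{\mathrm i\theta}$. Extracting a Fourier coefficient gives
$$q_k(d)\Pr[\mathrm{Bin}(N,p)=k]=\frac1{2\pi}\int_{-\pi}^\pi(1-p)^d\chi^{N-d}e^{-\mathrm ik\theta}\,d\theta .$$
The probability on the left is at least $1/(N+1)$, because $k$ is a mode. Therefore
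$$\Big|\sum_{d\le N/2}f_dq_k(d)\Big|\le(N+1)\max_\theta|\Psi(\theta)|,\qquad\Psi(\theta)=\sum_{d\le N/2}f_d(1-p)^d\chi^{N-d}.$$

If $|1-\chi|\le\eta^3\alpha/16$, then $z=(1-p)/\chi$ is within $\eta^3\alpha/8$ of $1-p$. In this case (6) and (7) give $|\Psi|\le2e^{-(1-\eta)L}$.

Otherwise $1-|\chi|^2=\frac{1-p}p|1-\chi|^2\ge\eta^6\alpha/6400$, and so $|\Psi|\le H|\chi|^{N/2}\le He^{-L}$.

In both cases $|\Psi|\le He^{-(1-\eta)L}$.

**The dual solution.** In (3), take $a_d=-f_d/H$ for $1\le d\le N/2$ and $a_d=0$ otherwise. By (6) and $f(1)=0$, we have $|\sum_{0\le d\le N/2}f_d|\le e^{-2L}$. Thus $a$ is feasible for $\delta=2Ne^{-(1-\eta)L}$. Its value is at least $(f_0-e^{-2L})/H\ge e^{-\omega(\alpha')L}/(4H)$. ∎

## D. Proof of Lower Bound (Theorem 4)

We use Bernoulli rewards. Let $\mathbb P_0,\mathbb P_1$ be the laws of the history under two valuations $V_0,V_1$.

The vector $p_t$ is the same function of the history under both laws. By the triangle inequality, the two expected losses in round $t$ sum to at least $(1-\mathrm{TV}(\mathbb P_0,\mathbb P_1))\|\pi^*(V_0)-\pi^*(V_1)\|_1$. Pinsker's inequality then gives
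$$\mathrm{KL}(\mathbb P_1,\mathbb P_0)\le\tfrac12\quad\Longrightarrow\quad\max_j\mathrm{FR}_T(V_j)\ge\tfrac T4\|\pi^*(V_0)-\pi^*(V_1)\|_1.\tag{8}$$
We bound the divergence using the chain rule and $\mathrm{kl}(p,q)\le\frac{(p-q)^2}{q(1-q)}$.

**Part (a).** Let $N=M-m$ and $\delta=1/(2\sqrt T)$. Let $u,u'$ attain the value $\mathcal E$ in (2). Choose $N$-sets $D_0,D_1$ with disjoint complements, and define
$$V_j(S)=\tfrac12\mathbf 1\{S\ne\emptyset\}+\tfrac14\big(u_{|S\cap D_j|}+u'_{|S\cap D_{1-j}|}\big).$$

By Lemma 1(b), both valuations are AD-$s$. They take values in $[\frac12,\frac34]$ on nonempty sets and have the same total $\Phi$. Every Shapley value is at most $\Phi/N$, so both fair policies lie in $\mathcal S_{M,K}$. Moreover,
$$\|\pi^*(V_0)-\pi^*(V_1)\|_1=\frac K\Phi\cdot\frac{2m\,\mathcal E}{4N}\ge\frac{2Km\,\mathcal E}{3M}.$$
On every feasible set, $|V_0-V_1|\le\delta/2$. The divergence is therefore at most $\frac43\delta^2T=\frac13$, and (8) proves the claim.

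**Part (b).** Let $\varepsilon=T^{-1/3}/4\le1/(4M)$ and $O(S)=\mathbf 1\{S\setminus\{1\}\ne\emptyset\}$. Define
$$V_0(S)=\tfrac12O(S)+\varepsilon\mathbf 1\{1\in S\},\qquad V_1(S)=(\tfrac12-\varepsilon)O(S)+\varepsilon\mathbf 1\{S\ne\emptyset\}.$$
Both are admissible coverage valuations. The fair marginals of arm 1 are $K\varepsilon/(\frac12+\varepsilon)$ and $2K\varepsilon/M$. They differ by at least $K\varepsilon$, since $M\ge4$.

The valuations differ only on sets containing arm 1 and another arm. There the means are $\frac12+\varepsilon$ and $\frac12$, so each such round contributes at most $5\varepsilon^2$ to the divergence.

Under $V_1$, the expected number of rounds containing arm 1 is at most $\sum_t\mathbb E\,p_t(1)\le2\varepsilon T+\mathrm{FR}_T(V_1)$. If $\mathrm{FR}_T(V_1)>\varepsilon T$, we are done. Otherwise the divergence is at most $15\varepsilon^3T<\frac12$. Then (8) gives regret at least $KT\varepsilon/4\ge T^{2/3}/8$. ∎

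## E. Regret Proof of ExSVFair (Theorem 5)

**Screening.** By Hoeffding's inequality, with probability at least $1-1/T$,
$$|\hat v_i-V(\{i\})|\le2^{-J}/(2M)\quad\text{for all }i.$$
Each round costs at most $2K$, and $Mn_0\le CT\xi^{1/3}$. Step 1, the failure event, and the round $n=0$ therefore cost at most $CKT\xi^{1/3}$ together.

Condition on a successful outcome of step 1, and set $G_{J+1}=[M]$. Monotonicity gives $\phi_i\ge V(\{i\})/M$, and submodularity gives subadditivity. Hence
$$\phi_i\ge\rho_\ell\quad(i\in G_\ell,\ \ell\le J),\qquad V([M]\setminus G_{\ell-1})\le4\cdot2^{-\ell}\quad(\ell\le J+1).\tag{9}$$

**Cost of a probe.** In step (d), consider
$$y^*=\frac{\frac rK\pi^*-\rho\mathbf 1_Q}{1-\rho}.$$
If $Q=\emptyset$, then $y^*=\pi^*$. Otherwise $\frac rK\pi_i^*\ge\phi_i\ge\rho$ for $i\in Q$, and $\frac rK\pi^*_i\le1-\frac1K\le1-\rho$ for all $i$. In both cases $y^*\in\mathcal S_{M,r}$.

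Compare the minimizer $y$ with $y^*$ and use the triangle inequality. This gives
$$\tfrac Kr\big\|\rho\mathbf 1_Q+(1-\rho)y-\tfrac rK\pi^*\big\|_1\le2\|\hat\pi-\pi^*\|_1 .$$
The bound holds for every draw in step (c), so it survives averaging over the draws with a given $r_t$. Clipping does not increase the error of $\hat\phi$, and normalizing at most doubles its relative error. Thus
$$\|p_t-\pi^*\|_1\le\frac{4K}{V([M])}\,\|\hat\phi-\phi\|_1.\tag{10}$$

**Increments between levels.** Let $V_\ell(S)=V(S\cap G_\ell)$ and $W_\ell=V_\ell-V_{\ell-1}$, so that $V=\sum_{\ell=1}^{J+1}W_\ell$. Fix $\ell$, let $D=[M]\setminus G_{\ell-1}$, and put
$$U(S)=V(S)+V(D)-V(S\cup D).$$

We claim that $U$ is AD-$(s-1)$. Let $1\le|A|\le s-1$. If $A$ meets $D$, then $\Delta_AU=\Delta_AV$. Otherwise $\Delta_AU(S)=\Delta_AV(S)-\Delta_AV(S\cup D)$. This has the required sign, because the condition of order $|A|+1$ makes $(-1)^{|A|+1}\Delta_AV$ nonincreasing.

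We also have $U(\emptyset)=0$, $U([M])=V(D)$, and
$$W_\ell(S)=U(S\cap G_\ell)-U(S\cap G_{\ell-1}).$$
By (9), $W_\ell$ is a difference of two AD-$(s-1)$ valuations, each of total at most $4\cdot2^{-\ell}$. Write $x_k(W)=(x_{i,k}(W))_i$. Lemma 1(a), linearity, and efficiency give
$$\Big\|\sum_k\gamma^\ell_kx_k(W_\ell)-\phi(W_\ell)\Big\|_1\le8\cdot2^{-\ell}\operatorname{bias}(\gamma^\ell),\qquad\|\phi(W_{J+1})\|_1\le4\cdot2^{-J}.\tag{11}$$

**Sampling error.** Let $\mathbb E_j$ denote the mean over uniform $j$-sets $R$. For $k\le K-1$, the definition of $x_{i,k}$ gives
$$x_{i,k}(V_\ell)=\sum_{j=1}^{K-1}\mathbb E_j[\beta_{i,k}(R)V_\ell(R)].$$
Also, $\mathbb E_j\beta_{i,k}^2\le\frac1{Mj}+\frac1{M(M-j)}\le\frac2M$.

The law of the records does not depend on $\hat\pi$, so they are independent and identically distributed across rounds. They satisfy
$$\mathbb EZ^\ell_{i,k}=x_{i,k}(V_\ell),\qquad \mathbb E(Z^\ell_{i,k})^2\le2JM/\rho_\ell=4JM^32^\ell .$$
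After $n\ge1$ records, it follows that
$$\mathbb E\big\|\hat x_k^\ell-\hat x^{\ell-1}_k-x_k(W_\ell)\big\|_1\le4\sqrt{JM^52^\ell/n}=8\cdot2^{-\ell}\delta_{\ell,n}.$$

**Completing the regret bound.** The weights $\gamma^\ell$ are deterministic. The last display and (11) therefore give
$$\mathbb E\|\hat\phi-\phi\|_1\le4\cdot2^{-J}+8\sum_{\ell=1}^J2^{-\ell}\,\mathcal E^{s-1}_{M,K-1}(\delta_{\ell,n}).$$
We have $2^{-J}\le\xi^{1/3}$. Since $J\le\ln T$, we also have $\frac1T\sum_{n=1}^T\delta_{\ell,n}\le\sqrt{8^\ell\xi}$. Summing (10) over the rounds and using the concavity of the modulus finishes the proof. ∎

## F. Proofs of Theorems 1–3

### F.1 Proof of Theorem 1

(a) The means $m_{i,r}$ are nonnegative and nonincreasing in $r$, so $\alpha\phi_i^K\le\phi_i\le\phi_i^K$. Hence the odds of any set of arms under $\pi^K/K$ and under $\pi^*/K$ differ by a factor of at most $1/\alpha$. The total variation distance is therefore at most
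$$\max_{o>0}\Big(\frac o{\alpha+o}-\frac o{1+o}\Big)=\frac{1-\sqrt\alpha}{1+\sqrt\alpha}=\frac{(1-\sqrt\alpha)^2}{1-\alpha}.$$

For the converse, let $m=\lceil\sqrt{KM}\rceil-K$. For a uniformly random $m$-set $B$, take
$$V_B(S)=\frac{\min\{|S\setminus B|,K\}+|S\cap B|}{K+m}.$$
This valuation is monotone submodular, and its values on feasible sets do not depend on $B$. Any rule therefore gives $B$ expected share $m/M$. The Shapley share of $B$ is $m/(K+m)$. The difference is at least $(1-\sqrt\alpha)^2-1/M$.

(b) Take $|B|=K$, $w=\sqrt\alpha/(1+\sqrt\alpha)$, and
$$V(S)=w\mathbf 1\{S\ne\emptyset\}+(1-w)|S\cap B|/K.$$
Both policies are constant on $B$ and on its complement. The complement has Shapley share $(1-\alpha)w=\sqrt\alpha(1-\sqrt\alpha)$. Its $K$-Shapley share is $\frac{(1-\alpha)w}{w+\alpha(1-w)}=1-\sqrt\alpha$.

(c) We have $A_{M,k}=\prod_{j=1}^k\frac{M-j+1}{M+j}\le e^{-2k^2/(2M+1)}$, by $\frac{1-x}{1+x}\le e^{-2x}$ with $x=\frac{2j-1}{2M+1}$. Apply Lemmas 1(a) and 2. ∎

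### F.2 Proof of Theorem 2

**Upper bound.** Since $M\ge4$ and $T\ge M^{12}$, we have $\xi\le T^{-1/3}$.

In Theorem 5, the terms with $2^\ell\le T^{1/18}$ have $\sqrt{8^\ell\xi}\le T^{-1/12}$. By Lemma 3 they sum to at most $Ce^{-c\lambda}$. The remaining terms and $\xi^{1/3}$ sum to at most $3T^{-1/18}\le3e^{-\lambda/18}$.

**Lower bound.** Take $m=\lfloor M/4\rfloor$ and $N=M-m$, so that $K\le2N/3$. Theorem 4(a) gives
$$\mathcal R_s\ge KT\,\mathcal E/42,\qquad \mathcal E=\mathcal E^s_{N,K}\big(1/(2\sqrt T)\big).$$
Lemma 6 gives $\mathcal E\ge ce^{-CsK/M}$ for finite $s$. Lemma 5 gives $\mathcal E\ge ce^{-CK^2/M}$.

It remains to show that $\mathcal E\ge ce^{-C(K/M)\ln T}$. Take $\eta=1/25$ and $L=\ln(4N\sqrt T)/(1-\eta)$, so that $\ln N\le L\le\ln T$. If $L\le\eta^6K/25600$, Lemma 7 gives the bound. Otherwise $K\le C\ln T$, and the bound follows from Lemma 5.

The largest of these three lower bounds is at least $ce^{-C\lambda}$. ∎

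### F.3 Proof of Theorem 3

**(a) Upper bound.** The hypotheses imply $K\to\infty$ and $\xi=T^{-1+o(1)}$. Fix $0<\eta\le1/50$, and let
$$\kappa=\min\Big\{\omega\Big(\frac{(1-\eta)(K-1)}M\Big),\ \frac23(1-\eta)\Big\}.$$
Lemma 4 and the bound $\mathcal E\le1$ give
$$\mathcal E^\infty_{M,K-1}(\delta)\le2\delta^\kappa+2e^{-\kappa\eta^2(K-1)/2}\quad\text{for all }\delta\ge0.$$
Also, $\sum_{\ell\ge1}2^{-\ell}8^{\ell\kappa/2}\le\sum_{\ell\ge1}2^{-\eta\ell}\le2/\eta$. Since $\ln T=o(K)$, eventually $e^{-\eta^2(K-1)}\le\xi$. Theorem 5 then yields
$$\frac{\mathcal R_\infty}{KT}\le\frac C\eta\,\xi^{\kappa/2}.\tag{12}$$

**(a) Lower bound.** If $K/M\ge4\sqrt3-6$, then $\omega(K/M)\ge2/3$. Theorem 4(b) gives the matching bound, because $K=T^{o(1)}$.

Otherwise take $m=\lceil\eta M\rceil$, $N=M-m$, and $L=\ln(4N\sqrt T)/(1-\eta)$. The hypotheses of Lemma 7 eventually hold. Together with Theorem 4(a), the lemma gives
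$$\frac{\mathcal R_\infty}{KT}\ge\frac{\eta\,e^{-\omega((1+\eta)K/N)L}}{192\,(1+KL/N)}.\tag{13}$$

The logarithms of the prefactors in (12) and (13) are $o(\frac KM\ln T)$, and $L=\frac{1+o(1)}{2(1-\eta)}\ln T$. The function $\omega(x)/x$ extends to a positive continuous function on $[0,1]$. Hence multiplying the argument of $\omega$ by $1+O(\eta)$ multiplies its value by a factor that tends to $1$ uniformly as $\eta\to0$. Letting $\eta\to0$ proves (a).

**(b)** As $T\to\infty$ we have $\xi\to0$, and (1) shows that $\mathcal E(\delta)\to\mathcal E(0)$ as $\delta\to0$. Theorem 5, dominated convergence, and Lemma 2 give
$$\limsup_{T\to\infty}\frac{\mathcal R_\infty}{KT}\le C\,\mathcal E^\infty_{M,K-1}(0)\le C\sqrt{A_{M,K}} .$$
Theorem 4(a) with $m=1$ and Lemma 2 give, for every $T$,
$$\frac{\mathcal R_\infty}{KT}\ge\frac1{6M}\sqrt{\frac{A_{M-1,K+1}}M}.$$
Finally, $A_{M-1,K+1}=A_{M,K}\frac{(M-K)(M-K-1)}{M^2}\ge A_{M,K}/M^2$. ∎
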